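\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathbb N_0}
\newcommand{\one}{\mathbf 1}

\title{All Partial Dependence Functions of a Tree Ensemble\\ in Almost Output-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial dependence (PD) functions of a model determine its PD plots, its SHAP values and its interactions of every order. For a tree of depth $D$ that splits on $F$ features, \texttt{FastPD} computes all empirical PD functions with $O(2^{D+F})$ operations per observation. The more recent \texttt{Woodelf++} replaces $F$ by $D$ in this bound. We give two faster algorithms for the same estimator. The first works at every sample size and costs $3^D$ plus the size of the output per observation, up to a factor $D$. The second removes the size of the model from the cost per observation, apart from a logarithm. For an ensemble with $L$ leaves and any $\rho,\theta>1$ with $1/\rho+1/\theta<1$, it needs $2^{O(F)}L^\rho$ preprocessing time, followed by $O(\theta^F\log L)$ time per background point and $O((1+\theta)^F\log L)$ time per evaluation point. For $F=D$, the best known cost per observation thus falls from $4^D$ to about $3^D$, and to $(2+\varepsilon)^D$ once the sample is polynomially large in $2^D$; the output has size $2^D$. Finally, we prove unconditionally that the curve $1/\rho+1/\theta=1$ is the exact limit for algorithms that do not subtract.
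\end{abstract}

\section{Introduction}

Tree ensembles are often interpreted by fixing some features and averaging the prediction over the others. The resulting partial dependence (PD) functions \citep{friedman} underlie interventional SHAP values \citep{lundberg}. Taken together, they also identify a decomposition of the model into main effects and interactions \citep{hiabu}.

\citet{liu} introduced \texttt{FastPD}, which computes all empirical PD functions in time linear in the number of observations, and proved that these estimates are consistent. For SHAP values alone, linear time was achieved by \citet{zern}, with improvements by \citet{nadel} and \citet{hd}. PD plots under a nonlinear link function are treated by \citet{sweeper}. For the complete decomposition, the fastest method we know of is \texttt{Woodelf++} \citep{wpp}. In both \texttt{FastPD} and \texttt{Woodelf++}, the cost of an evaluation point is a product of the number of leaves and a number of feature subsets. This paper asks how much of that product is necessary.

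\subsection{Contribution}

We first show that all PD functions of a depth-$D$ tree at a given point are described by at most $3^D$ coefficients. This gives a simple algorithm, \texttt{SparsePD}, that improves the bound of \texttt{FastPD} with no condition on the sample size (Theorem~\ref{thm:sparse}).

Our main result is a second algorithm, \texttt{RangePD}, whose running time on large samples is almost linear in the size of its output (Theorem~\ref{thm:range}). It rests on a range searching structure whose query time is exponentially smaller, as a function of the dimension, than the classical bound for range trees with the same polynomial storage. A matching lower bound shows that the trade-off between preprocessing and cost per observation is optimal among subtraction-free algorithms, including the bases of the exponentials (Theorem~\ref{thm:lower}).

Section~\ref{sec:motivation} describes the quantities to be computed. Section~\ref{sec:estimation} reviews existing methods and presents the results. All proofs are in the Appendix.

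\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and $\overline S$ for the complement of a feature set $S$. For nonnegative vectors, $|a|=\sum_i a_i$, and $\ell\le a$ is meant coordinatewise. A \emph{box} is a product of intervals $[t,t')$, which may be unbounded. The model is a sum of $B$ trees of depth at most $D$ with splits of the form $x_i<t$,
\[
\hat m(x)=\sum_{j=1}^L c_j\one\{x\in A_j\},\qquad A_j=\prod_{i=1}^F I_{ji},\qquad A_j(S):=\prod_{i\in S}I_{ji}.
\]
Here $L\ge2$ is the total number of leaves, all assumed nonempty, and $[F]$ is the set of features that occur in a split. We let $T_j$ be the set of features on the path to leaf $j$ and put
\[
K:=\max_j|T_j|\le\min(D,F),\qquad \cN:=\{S: S\subseteq T_j\text{ for some }j\},\qquad N:=|\cN|.
\]
Thus $2^K\le N\le\min(2^F,2^KL)$. Running times refer to a random access machine with unit-cost arithmetic and comparisons. A table can be set to zero in constant time by lazy initialization \citep[Exercise 2.12]{ahu}. Both of our algorithms are deterministic.

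\section{Motivation: The Size of a Complete Explanation}\label{sec:motivation}

Given background points $X^{(1)},\dots,X^{(n_b)}$ with weights $\omega_i=1/n_b$, the empirical PD functions and the components of the functional decomposition are
\begin{equation}\label{eq:def}
\hat v_S(x_S)=\sum_{i=1}^{n_b}\omega_i\,\hat m\bigl(x_S,X^{(i)}_{\overline S}\bigr),\qquad
\hat m_S(x_S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\hat v_U(x_U).
\end{equation}
We want their values at $n_e\ge1$ evaluation points. As in \citet{liu}, expanding over the leaves gives
\begin{equation}\label{eq:leaf}
\hat v_S(x_S)=\sum_{j=1}^L c_j\,P_j(T_j\setminus S)\,\one\{x_S\in A_j(S)\},\qquad
P_j(U):=\sum_{i=1}^{n_b}\omega_i\one\{X^{(i)}_U\in A_j(U)\}.
\end{equation}
The $j$th term depends on $S$ only through $S\cap T_j$. Hence $\hat m_S=0$ for $S\notin\cN$, a fact exploited by \citet{wpp}. A complete explanation of one point therefore consists of $N$ numbers.

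In general none of these numbers is zero. If the background is a sufficiently fine product grid, then $p_{ji}:=P_j(\{i\})$ lies in $(0,1)$ for $i\in T_j$. For $S\subseteq T_j$, the coefficient of $c_j$ in $\hat m_S$ is then $\prod_{i\in S}(\one\{x_i\in I_{ji}\}-p_{ji})\prod_{i\in T_j\setminus S}p_{ji}\neq0$.

\begin{example}[Cost versus output]\label{ex:gap}
Take a complete tree of depth $D$ in which every path tests the same $D$ features, with arbitrary orders and thresholds. Then $K=F=D$ and $N=L=2^D$. The bounds for \texttt{FastPD} and \texttt{Woodelf++} are both $4^D$ per evaluation point, which is the square of the output size. With $B$ such trees on the same features, the cost is multiplied by $B$ while the output stays the same size.
\end{example}

\section{Estimation of All PD Functions}\label{sec:estimation}

\begin{table}[ht]
\centering\small
\caption{Time to compute the complete decomposition of one tree, with $W=3^K2^{D-K}$. The last column is the cost per evaluation point in Example~\ref{ex:gap}, omitting preprocessing and a factor $D$.}\label{tab}
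\begin{tabular}{lll}
\toprule
\textbf{Method} & \textbf{Complexity} & \textbf{Example~\ref{ex:gap}}\\
\midrule
\texttt{FastPD} & $O(2^{D+F}(n_b+n_e))$ & $4^D$\\
\texttt{Woodelf++} & $O(4^DL+Ln_b+2^DLn_e)$ & $4^D$\\
\texttt{SparsePD} (Theorem~\ref{thm:sparse}) & $O(\min\{Wn_b,\,K2^KL+Ln_b\}+K(W+N)n_e)$ & $3^D$\\
\texttt{RangePD} (Theorem~\ref{thm:range}) & $2^{O_\varepsilon(D)}+O_\varepsilon(N^{1+\varepsilon}(n_b+n_e)\log L)$ & $2^{(1+\varepsilon)D}$\\
\midrule
Size of the output & $Nn_e$ & $2^D$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Existing Tree-Based Methods}

\texttt{FastPD} has an augmentation step, which finds all $P_j(U)$ with $U\subseteq T_j$, and an evaluation step, which traverses the tree once for each point and each $S$. We keep this division into two steps.

\texttt{Woodelf++} records which conditions of each leaf a point satisfies and looks up the contribution of that leaf to $2^D$ components. Merging repeated features on a path, as in \citet{hd}, reduces this number to $2^K$. The resulting cost $2^KL$ per evaluation point matches the output size only if $N$ is of order $2^KL$, as when all splits use different features. For oblivious trees, explanations can be tabulated leaf by leaf \citep{filom}. In a general tree this fails because the PD functions are not constant on the leaves.

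The two algorithms below return \eqref{eq:def} exactly. The consistency result of \citet[Proposition 3.2]{liu} therefore applies to them without change.

\subsection{\texttt{SparsePD} Algorithm}

A point typically violates many of the conditions on the path to a leaf. We use a basis in which violated conditions cost nothing. For a point $x$, let
\[
E_j=E_j(x):=\{i\in T_j:x_i\in I_{ji}\},\qquad V_j:=T_j\setminus E_j,
\]
and define
\begin{equation}\label{eq:alpha}
\gamma_j(U):=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}P_j(V_j\cup U')\quad(U\subseteq E_j),\qquad
\alpha_U:=\sum_{j:\,V_j\subseteq U\subseteq T_j}c_j\gamma_j(U\setminus V_j).
\end{equation}
Up to signs, $\alpha$ is the co-M\"obius transform of $S\mapsto\hat v_S(x_S)$, a standard representation of set functions \citep{grabisch}. For trees it is sparse.

\begin{proposition}[Sparse representation]\label{prop:sparse}
Let $W:=B\,3^K2^{D-K}\le B\,3^D$. For every point $x$ we have $\sum_j2^{|E_j(x)|}\le W$, so at most $W$ of the $\alpha_U$ are nonzero. Moreover, for all $S\subseteq[F]$,
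\begin{equation}\label{eq:co}
\hat v_S(x_S)=\sum_{U\cap S=\emptyset}\alpha_U,\qquad \hat m_S(x_S)=(-1)^{|S|}\sum_{U\supseteq S}\alpha_U .
\end{equation}
\end{proposition}

The count $3^D$ also appears in the SHAP algorithm of \citet{zern}, which does not return PD functions. Proposition~\ref{prop:sparse} shows that this many numbers describe all of them, even when $N$ is of order $4^D$.

\medskip\noindent\textbf{Augmentation.} For each background point $X^{(i)}$, each leaf $j$ and each $U\subseteq E_j(X^{(i)})$, add $\omega_i$ to $P_j(U)$.

\medskip\noindent\textbf{Evaluation.} For each leaf $j$, compute $\gamma_j$ and add $c_j\gamma_j(U)$ to $\alpha_{V_j\cup U}$ for all $U\subseteq E_j(x)$. Then obtain the components from \eqref{eq:co} by one transform over $\cN$, and the PD functions by a second.

\begin{theorem}[Complexity of \texttt{SparsePD}]\label{thm:sparse}
The values of $\hat m_S$ and $\hat v_S$ for all $S\in\cN$ at all evaluation points can be computed in time
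\[
O\bigl(\min\{Wn_b,\;K2^KL+Ln_b\}+K(W+N)\,n_e\bigr).
\]
Listing $\hat v_S$ for all $S\subseteq[F]$ takes additional time $O(F2^Fn_e)$.
\end{theorem}

For one tree, $KW=2^{D+F}\cdot K(3/4)^K2^{K-F}$ and $KN\le F2^F\le2^{D+F}$. So the total is never worse than the bound of \texttt{FastPD}. The part not spent on the output is smaller by a factor exponential in $F$.

\subsection{\texttt{RangePD} Algorithm}

\texttt{SparsePD} still visits every leaf for every observation. To avoid this, we view \eqref{eq:leaf} as a weighted sum over the boxes that contain $x_S$, and precompute sums over suitable sets of boxes.

\begin{proposition}[Bundling boxes]\label{prop:bundle}
Let $\rho,\theta>1$ satisfy $1/\rho+1/\theta<1$. There is a constant $C$ such that, for any $k\ge1$ and any $M\ge2$ boxes $Q_1,\dots,Q_M\subseteq\R^k$, the following can be constructed in time $O(C^kM^\rho)$:
\begin{enumerate}
\item[(i)] explicitly listed subsets of $[M]$, called bundles;
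\item[(ii)] a search structure that, given $x\in\R^k$, returns in time $O(\theta^k\log M)$ pointers to disjoint bundles whose union is $\{j:x\in Q_j\}$.
\end{enumerate}
All constants depend only on $\rho$ and $\theta$.
\end{proposition}

The starting point is the classical multilevel structure with large fan-out \citep{bentley}; see \citet{monier} and \citet{chan} for the dependence of range trees on the dimension. With fan-out $M^{1/h}$, it has size about $M^{1+k/h}$ and returns one set for each $\ell\in\NN^k$ with $|\ell|\le h$. The entry $\ell_i$ is the resolution at which $x_i$ is read. At size $M^\rho$, the count $\binom{h+k}{k}$ is exponential in $k$ with base $\frac{\rho}{\rho-1}\,\rho^{1/(\rho-1)}$. Proposition~\ref{prop:bundle} removes the second factor. For quadratic size, for instance, the base falls from $4$ to $2+\varepsilon$.

The gain comes from reading $x$ at a finer resolution $a$. This determines the sets for all $\ell\le a$ at once, so their union can be stored as one bundle. A small family of vectors $a$ dominates all relevant $\ell$. Since merging all coordinates at once would use too much space, we merge within blocks of constantly many coordinates.

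\medskip\noindent\textbf{Augmentation.} For each $U\in\cN$, bundle the boxes $A_j(U)$, $j\in[L]$. Each background point adds its weight to a counter at every bundle returned for it. Then $P_j(U)$ is the sum of the counters of the bundles that contain $j$.

\medskip\noindent\textbf{Evaluation.} In the structure for $S$, store with each bundle the sum of $c_jP_j(T_j\setminus S)$ over its members. Then $\hat v_S(x_S)$ is the sum of the values stored at the bundles returned for $x_S$.

\begin{theorem}[Complexity of \texttt{RangePD}]\label{thm:range}
Let $\rho,\theta>1$ satisfy $1/\rho+1/\theta<1$. There is a constant $C$ such that the following hold for every tree ensemble and all background and evaluation points.
\begin{enumerate}
\item[(i)] The values of $\hat m_S$ and $\hat v_S$ for all $S\in\cN$ can be computed in time
\[
O\bigl(NC^KL^\rho+N\theta^K(n_b+n_e)\log L\bigr).
\]
\item[(ii)] The values of $\hat v_S$ for all $S\subseteq[F]$ can be computed in time
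\[
O\bigl(C^FL^\rho+(\theta^Fn_b+(1+\theta)^Fn_e)\log L\bigr),
\]
using only additions and multiplications on the leaf values and the weights.
\end{enumerate}
All constants depend only on $\rho$ and $\theta$.
\end{theorem}

Take $\theta=2^\varepsilon$ in (i) and recall that $2^K\le N$. When $n_b=n_e=n\ge C^KL^\rho$, the time is $O(nN^{1+\varepsilon}\log L)$ for an output of size $nN$. This is optimal among all algorithms that list the components, up to the factor $N^\varepsilon\log L$. The proof also quantifies the required sample size. For one tree and $\theta=1+\varepsilon$, one can take $C^KL^\rho\le2^{(1+o(1))D/\varepsilon}$ as $\varepsilon\to0$.

\subsection{Optimality of the Trade-Off}

Fix the splits, the background points and the evaluation points, and regard the $c_j$ and $\omega_i$ as indeterminates. A \emph{subtraction-free program} starts from these indeterminates and nonnegative constants. Each operation adds or multiplies two earlier values. The program may depend on the fixed data in any way, so all comparisons and searches are free. Direct evaluation of $\hat v_S$ in \eqref{eq:def} yields such a program. So do Theorem~\ref{thm:range}(ii) and \texttt{FastPD}, with its list lengths read as sums of weights.

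\begin{theorem}[Lower bound]\label{thm:lower}
Let $\rho,\theta>1$ satisfy $1/\rho+1/\theta>1$, and let $C\ge1$. For every sufficiently large $F$ there are a tree on $F$ features, of depth $D=O(F)$, and finite sets $\mathcal Y,\mathcal Z\subset\R^F$ with $|\mathcal Z|\le2^D$ and $n:=|\mathcal Y|\ge C^F2^{\rho D}$, such that the following hold.
\begin{enumerate}
\item[(i)] With background $\mathcal Z$ and evaluation points $\mathcal Y$, every subtraction-free program that computes all PD functions has at least $(1+\theta)^Fn$ operations.
\item[(ii)] With background $\mathcal Y$ and evaluation points $\mathcal Z$, every subtraction-free program that computes the single PD plot $\hat v_{\{F\}}$ has at least $\theta^Fn$ operations.
\end{enumerate}
\end{theorem}

On these instances $C^FL^\rho\le n$ and $\log L=O(F)$, and for large $C$ the cost charged to the smaller sample is negligible. Consequently, given preprocessing time $2^{O(F)}L^\rho$, the infima of the bases achievable without subtraction are exactly
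\[
1+\frac1{\rho-1}\ \text{ per background point}\qquad\text{and}\qquad 2+\frac1{\rho-1}\ \text{ per evaluation point.}
\]
The closest earlier lower bound is that of \citet{chazelle}. He shows that semigroup dominance queries on $M$ points with storage $s$ need $\Omega((\log M/\log(2s/M))^{k-1})$ operations in each fixed dimension $k$. The hidden constant depends on $k$, so for $s=M^\rho$ that statement does not determine the base.

\section{Discussion}

The product of leaves and feature subsets in earlier bounds is not inherent. \texttt{SparsePD} reduces it at every sample size. \texttt{RangePD} removes the dependence on the leaves, up to a logarithm, on polynomially large samples.

These are worst-case operation counts, and we report no experiments. \texttt{SparsePD} uses only bit masks and subset transforms. The constant $C$ in \texttt{RangePD} is large, and we do not claim that this algorithm is practical in its present form. When $N$ is of order $2^KL$, the cost per evaluation point of \texttt{Woodelf++} already matches the number of components. The gain in that case is the shorter representation of Proposition~\ref{prop:sparse}.

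Two questions remain open. Theorem~\ref{thm:lower} does not cover programs that subtract. Its trees also have depth a large multiple of $F$, so it does not determine the best trade-off when $F$ is close to $D$ or larger.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sparse}}

\begin{proof}
Define $T_u$ and $E_u$ for inner nodes $u$ in the same way as for leaves, and put $\Phi(u)=2^{|E_u|}(2/3)^{|T_u|}$. Suppose first that $u$ splits on a feature outside $T_u$. Both children add this feature to $T_u$, and exactly one adds it to $E_u$. Their values of $\Phi$ thus sum to $\frac23(2+1)\Phi(u)=2\Phi(u)$. If instead $u$ splits on a feature in $T_u$, both children keep $T_u$ and have a subset of $E_u$, so the sum is at most $2\Phi(u)$.

As $\Phi=1$ at the root, induction on the depth shows that $\Phi$ sums to at most $2^D$ over the leaves of one tree. Hence
\[
\sum_j2^{|E_j|}\le(3/2)^K\sum_j\Phi(j)\le B\,(3/2)^K2^D=W.
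\]
Leaf $j$ contributes to only $2^{|E_j|}$ of the $\alpha_U$, which gives the sparsity claim.

Next, $x_S\in A_j(S)$ holds exactly when $S\cap V_j=\emptyset$. In that case $T_j\setminus S=V_j\cup(E_j\setminus S)$, and M\"obius inversion of \eqref{eq:alpha} gives $P_j(T_j\setminus S)=\sum_{U\subseteq E_j\setminus S}\gamma_j(U)$. For every $S$, the $j$th term of \eqref{eq:leaf} therefore equals
\[
c_j\sum_{U\subseteq E_j}\gamma_j(U)\,\one\{(V_j\cup U)\cap S=\emptyset\}.
\]
Summing over $j$ proves the first identity in \eqref{eq:co}. Inserting $\one\{U\cap S=\emptyset\}=\sum_{S'\subseteq U\cap S}(-1)^{|S'|}$ gives
\[
\hat v_S(x_S)=\sum_{S'\subseteq S}(-1)^{|S'|}\sum_{U\supseteq S'}\alpha_U .
\]
The second identity follows from the uniqueness of the M\"obius inverse.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

\begin{proof}
\emph{Indexing $\cN$.} Store $\cN$ as a trie in which $U\ne\emptyset$ is a child of $U\setminus\{\max U\}$. Each node has a table of its children and pointers to all sets $U\setminus\{i\}$, $i\in U$. To create a child $U\cup\{k\}$ of an existing node $U$, first create recursively the missing sets among $(U\setminus\{i\})\cup\{k\}$, $i\in U$. Each creation costs $O(K)$, apart from the creations it triggers. Inserting the sorted sets $T_j$ thus builds the trie in time $O(K(N+L))$. Afterwards any subset of $T_j$ can be located in time $O(K)$.

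\emph{Transforms.} We use Yates' method restricted to a family closed under subsets \citep[cf.][]{bjorklund}. Let $f:\cN\to\R$. For $i=1,\dots,F$ in turn, add $f(U\setminus\{i\})$ to $f(U)$ for every $U\in\cN$ containing $i$. After round $i$, the entry at $U$ is the sum of the original values over the subsets of $U$ that differ from $U$ only within $[i]$. This computes all subset sums. Subtracting instead computes the M\"obius inverse. Adding $f(U)$ to $f(U\setminus\{i\})$ computes all superset sums. Each of the three transforms costs $O(KN)$.

\emph{Augmentation.} Number the features on each path in order of first appearance, at a one-time cost of $O(KL)$. For any point, one traversal then yields all $E_j$ as bit masks in time $O(L)$, and $L\le W$. Subsets of a mask can be enumerated in constant time each. By Proposition~\ref{prop:sparse}, all $P_j(U)$ are obtained in time $O(Wn_b)$.

Alternatively, as in \citet{nadel}, form for each leaf the histogram of the masks $E_j(X^{(i)})$. Its superset sums are the $P_j(U)$. This costs $O(Ln_b+K2^KL)$. We use the cheaper of the two methods.

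\emph{Evaluation.} Computing $\gamma_j$ and adding it to $\alpha$ costs $O(K2^{|E_j|})$, which sums to $O(KW)$. Since $\alpha$ is supported on $\cN$, its superset sums give the $\hat m_S$ by \eqref{eq:co}. The subset sums of these give the $\hat v_S$. Both steps cost $O(KN)$. Taking the subset sums over all of $2^{[F]}$ instead costs $O(F2^F)$ and gives every $\hat v_S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bundle}}

\begin{proof}
Fix integers $q\ge2$ and $g,R\ge1$, to be chosen in Step 5. Implied constants may depend on them. Put
\[
r=\lceil k/q\rceil,\qquad h=gr,\qquad \beta=\lceil M^{1/h}\rceil\ge2,\qquad b=q\beta .
\]
After adding unconstrained coordinates, we may split the coordinates into $r$ blocks of size $q$.

\medskip\noindent\emph{Step 1: one coordinate.} Consider $s$ intervals, with finite endpoints $t_1\le\dots\le t_{s'}$ listed with multiplicity, so that $s'\le2s$. For $l\ge1$, let $\Pi_l$ be the partition of $\R$ into left-closed, right-open \emph{slabs} obtained by cutting at
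\[
t_{\lceil is'/(2b^l)\rceil},\qquad 1\le i<2b^l .
\]
If $s'=0$ there are no cuts. The partition $\Pi_l$ has at most $2b^l$ slabs and is refined by $\Pi_{l+1}$. Each slab has at most $s'/(2b^l)\le sb^{-l}$ endpoints in its interior.

For an interval $I$ containing $x\in\R$, define its \emph{level} as the least $l\ge0$ such that $I$ contains the slab of $x$ in $\Pi_{l+1}$. An interval that meets a slab without containing it has an endpoint in the interior of that slab. Hence the level is finite, and:
\begin{enumerate}
\item[(a)] at most $sb^{-l}$ of the intervals containing $x$ have level $l$;
\item[(b)] the set of these intervals depends only on the slab of $x$ in $\Pi_{l+1}$;
\item[(c)] if $\max(s,b^l)\le\bar s\le M$, these sets can be listed for all slabs of $\Pi_{l+1}$ in time $O(b\bar s\log M)$.
\end{enumerate}
For (c), sort the endpoints. For each of the at most $2b^{l+1}$ slabs, test the intervals with an endpoint inside its parent slab in $\Pi_l$, or all intervals if $l=0$.

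\medskip\noindent\emph{Step 2: grouping level vectors.} Let $\mathcal L_p=\{\ell\in\NN^q:|\ell|=p\}$, so that $|\mathcal L_p|\le q^p$. We claim that $\mathcal L_p$ can be partitioned into at most
\[
\tau(p):=(1+p\ln q)(1+p/R)^q
\]
groups, each dominated by a single vector $a\in\mathcal L_{p+R}$. (Dominating families for a simplex are also used by Edmunds and Netrusov to estimate entropy numbers; see \citealp[Section 3.2]{mayer}.)

Each $\ell\in\mathcal L_p$ is dominated by the same fraction of $\mathcal L_{p+R}$, namely
\[
f=\frac{|\mathcal L_R|}{|\mathcal L_{p+R}|}=\prod_{i=1}^{q-1}\frac{R+i}{p+R+i}\ge(1+p/R)^{-q}.
\]
We apply the greedy covering argument \citep{lovasz}. By averaging, some $a$ dominates at least a fraction $f$ of the vectors not yet grouped, and these form the next group. After $t\ge1$ steps fewer than $q^p\mathrm e^{-ft}$ vectors remain. So at most $1+p\ln q/f\le\tau(p)$ steps are needed. Since $q,g,R$ are fixed, the groups for all $p\le h$ can be found in time polynomial in $r$.

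\medskip\noindent\emph{Step 3: one block.} Let $J$ be a set of $s$ boxes, and consider only the $q$ coordinates of one block. For $x\in\R^q$ and $\ell\in\NN^q$, put $J^0_\ell(x)=J$. Apply Step 1 to the $i$th sides of the boxes in $J^{i-1}_\ell(x)$, and let $J^i_\ell(x)$ consist of those whose $i$th side contains $x_i$ and has level $\ell_i$. As $\ell$ varies, the sets $J^q_\ell(x)$ partition the boxes of $J$ that contain $x$ in this block. By (a),
\[
|J^i_\ell(x)|\le s_i(\ell):=s\,b^{-(\ell_1+\dots+\ell_i)} .
\]
Thus we need only consider $\ell\in\mathcal L_p$ with $b^p\le s$.

Fix such a $p$ and a group $G\subseteq\mathcal L_p$ with dominating vector $a$. We build a search tree of height $q$. A node at depth $i$ represents a product of $i$ slabs on which $J^i_\ell(x)$ is constant for every $\ell\in G$. For $i<q$, each of these $|G|$ sets has its own partition $\Pi_{\ell_{i+1}+1}$ of coordinate $i+1$. The children of the node are the slabs of the common refinement of these partitions. By (b), all $J^{i+1}_\ell(x)$ are constant on each child.

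A common refinement has at most as many slabs as the partitions have in total. So the node has at most $2|G|b^{a_{i+1}+1}$ children. It also has at most $2M+1$ children, because every cut is an endpoint. Hence $x$ can be located in the search tree in time $O(\log M)$. At each node of depth $q$ we list the set $J_G(x):=\bigcup_{\ell\in G}J^q_\ell(x)$, which satisfies
\begin{equation}\label{eq:shrink}
|J_G(x)|\le q^p\,s\,b^{-p}=s\beta^{-p}.
\end{equation}

We now bound the construction cost. There are at most $\nu_i:=(2|G|)^ib^{a_1+\dots+a_i+i}$ nodes at depth $i$. Since $a\ge\ell$ and $|a|-|\ell|=R$,
\begin{equation}\label{eq:nodes}
\nu_i\le\nu_i\,s_i(\ell)\le s\,(2|G|)^i\,b^{R+i}\qquad(\ell\in G,\ 0\le i\le q).
\end{equation}
At depth $i<q$ we apply (c) with $\bar s=s_i(\ell)$, which is allowed because $s_i(\ell)\ge b^{\ell_{i+1}}$. This costs $O(\sum_{\ell\in G}\nu_i\,b\,s_i(\ell)\log M)$. Merging the partitions and giving each child its $|G|$ pointers costs $O(\nu_{i+1}|G|)$. The final lists have total length at most $\sum_{\ell\in G}\nu_qs_q(\ell)$.

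By \eqref{eq:nodes}, each of these three quantities is at most $s\,2^q|G|^{q+1}b^{R+q}$, up to a factor $O(\log M)$ for the two costs. The groups partition $\mathcal L_p$, so $\sum_G|G|^{q+1}\le q^{p(q+1)}$. Thus the final lists of all search trees with index $p$ have total length at most
\begin{equation}\label{eq:size}
s\,2^q\,q^{p(q+1)}\,b^{R+q},
\end{equation}
and these trees are built in $O(\log M)$ times as many steps.

\medskip\noindent\emph{Step 4: chaining the blocks.} Apply Step 3 to all $M$ boxes and the first block. Apply it again, with the second block, to each nonempty final list, and continue in this way. The final lists of block $r$ are the bundles. A query searches all trees of the current set and recurses on the lists it finds. By induction, the lists found after $u$ blocks partition the boxes that contain $x$ in those blocks. This proves correctness.

Every search tree of block $u$ is reached through a sequence of indices $(p_1,\dots,p_u)$. By \eqref{eq:shrink} and the condition $b^{p_u}\le s$, we have $\beta^{p_1+\dots+p_u}\le M\le\beta^h$. Hence $p_1+\dots+p_u\le h$. For each $u$ there are at most $\binom{h+r}{r}\le(\mathrm e(g+1))^r$ such sequences.

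Iterating \eqref{eq:size}, the lists with a given sequence have total length at most $M2^{qr}q^{h(q+1)}b^{r(R+q)}$. Since $b\le2qM^{1/h}$, the construction time is
\begin{equation}\label{eq:build}
O\bigl(r\,\Gamma^rM^{1+(R+q)/g}\log M\bigr),\qquad \Gamma:=\mathrm e(g+1)\,2^q\,q^{g(q+1)}(2q)^{R+q}.
\end{equation}
This also covers the time of Step 2.

A query visits at most $\tau(p_1)\cdots\tau(p_u)$ search trees with a given sequence. The function $\ln\tau$ is increasing and concave, with $\ln\tau(0)=0$. Padding the sequence with zeros to length $r$ and applying Jensen's inequality bounds the product by $\tau(h/r)^r=\tau(g)^r$. The query time is therefore
\begin{equation}\label{eq:query}
O(r\,\Delta^r\log M),\qquad \Delta:=\mathrm e(g+1)(1+g\ln q)(1+g/R)^q .
\end{equation}

\medskip\noindent\emph{Step 5: choice of parameters.} The hypothesis is equivalent to $1/(\theta-1)<\rho-1$. Choose positive integers $g_0,R_0$ with
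\[
\frac1{\theta-1}<\frac{R_0}{g_0}<\frac{R_0+1}{g_0}<\rho-1,
\]
and put $g=g_0q$ and $R=R_0q$. The exponent of $M$ in \eqref{eq:build} is then below $\rho$. As $q\to\infty$, we have $\Delta^{1/q}\to1+g_0/R_0<\theta$. Fix $q$ with $\Delta^{1/q}<\theta$, and let $C=2\Gamma^{1/q}$. Since $r\le k/q+1$, the bounds \eqref{eq:build} and \eqref{eq:query} are $O(C^kM^\rho)$ and $O(\theta^k\log M)$.
\end{proof}

For the sample size stated after Theorem~\ref{thm:range}, let $\theta=1+\varepsilon$ and $\Lambda=\lceil\ln(1/\varepsilon)\rceil$. In Step 5 choose instead
\[
q=\lceil\Lambda/\varepsilon\rceil,\qquad g=\Lambda^2,\qquad R=\lceil(1+\Lambda^{-1/2})g/\varepsilon\rceil .
\]
For small $\varepsilon$ we get $q^{-1}\ln\Delta\le\varepsilon\bigl(1-\Lambda^{-1/2}+O(\Lambda^{-1}\ln\Lambda)\bigr)<\ln\theta$. Also $1+(R+q)/g=(1+o(1))/\varepsilon$ and $\ln C=O(\Lambda^3)$. With $K\le D$ and $L\le2^D$, this gives $C^KL^\rho\le2^{(1+o(1))D/\varepsilon}$.

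\subsection{Proof of Theorem~\ref{thm:range}}

\begin{proof}
(i) Apply Proposition~\ref{prop:bundle} to the $L$ boxes $A_j(U)$ for each nonempty $U\in\cN$. The empty set needs just one bundle, $[L]$. As $|U|\le K$, the time and the total length of all bundles are $O(NC^KL^\rho)$.

If $z_U\in A_j(U)$, then $j$ lies in exactly one of the bundles returned for $z_U$. Otherwise it lies in none. Hence the augmentation step computes $P_j(U)$ for every $U\in\cN$. This includes $U=T_j\setminus S$ for every $S$. By the same partition property and \eqref{eq:leaf}, the evaluation step returns $\hat v_S(x_S)$.

Each step passes once over all bundles and makes $N$ queries per point, at cost $O(\theta^K\log L)$ each. The M\"obius transform of Section~\ref{app:sparse} then gives the components in time $O(KN)=O(N\theta^K)$ per evaluation point.

(ii) For the augmentation, use a single structure in $\R^F$ for the at most $2^FL$ boxes $A_j(U)\times\R^{\overline U}$ with $j\in[L]$ and $U\subseteq T_j$. Build it with some $\theta'<\theta$ that still satisfies $1/\rho+1/\theta'<1$. This takes time $2^{O(F)}L^\rho$. Each background point costs $O(\theta'^F\log(2^FL))=O(\theta^F\log L)$, and the counters yield all $P_j(U)$ as before.

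For the evaluation, build one structure for each $S\subseteq[F]$, in total time $2^{O(F)}L^\rho$. An evaluation point then costs
\[
O\Bigl(\sum_{S\subseteq[F]}\theta^{|S|}\log L\Bigr)=O\bigl((1+\theta)^F\log L\bigr).
\]
The bundles depend only on the splits. The $c_j$ and $\omega_i$ enter only through sums and the products $c_jP_j(T_j\setminus S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $k=F-1$. Since $\theta<\rho/(\rho-1)$, we can fix $\sigma>\rho$ with $\vartheta:=\sigma/(\sigma-1)>\theta$. Fix $\eta>0$ with $\delta:=1-\rho(1+2\eta)/\sigma>0$, and put
\[
H=\lceil\sigma/\eta\rceil\,k,\qquad h=\lfloor(1+2\eta)H/\sigma\rfloor .
\]
Then $k\le\eta H/\sigma$ and $\rho h\le(1-\delta)H$. In particular $h\le H$. The integer $b\ge2$ below is a constant, chosen in Step 2.

\medskip\noindent\emph{Step 1: a measure on shapes.} For nonempty $S\subseteq[k]$, call $\ell\in\NN^S$ a \emph{shape} if $|\ell|\le h$. We construct a measure $\mu_S$ on shapes whose total mass is at least a constant $\kappa=\kappa(\sigma,\eta)>0$, and for which
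\begin{equation}\label{eq:light}
\mu_S\{\ell:\ell\le a\}\le\vartheta^{-|S|}\qquad\text{for all }a\in\NN^S\text{ with }|a|\le H .
\end{equation}

Write $s=|S|$. Let $\xi_i$, $i\in S$, be independent, each with an atom of mass $1-1/\sigma$ at zero and density $\sigma^{-2}\mathrm e^{-t/\sigma}$ on $t>0$. This is the capacity-achieving input of an exponential noise channel \citep{verdu}. We need only that it has mean one and finite positive variance, and that direct integration gives
\[
\mathbb E\bigl[\mathrm e^{\xi_i/(\sigma-1)}\one\{\xi_i\le t\}\bigr]=\vartheta^{-1}\mathrm e^{t/(\sigma(\sigma-1))}\qquad(t\ge0).
\]
For a nonnegative vector $w$ with $|w|\le\sigma s$, independence therefore yields
\begin{equation}\label{eq:chernoff}
\mathbb P(\xi\le w,\ |\xi|\ge s)\le\mathrm e^{-s/(\sigma-1)}\,\vartheta^{-s}\,\mathrm e^{|w|/(\sigma(\sigma-1))}\le\vartheta^{-s}.
\end{equation}

Let $\mathcal E$ be the event $s\le|\xi|\le(1+\eta)s$. Its probability is positive for each $s\ge1$ and tends to $1/2$ by the central limit theorem. It is thus at least some $\kappa>0$ for all $s$. Put $\ell_i=\lceil H\xi_i/(\sigma s)\rceil$ and $\mu_S(\cdot)=\mathbb P(\ell\in\cdot\,,\ \mathcal E)$. On $\mathcal E$ we have $|\ell|\le(1+\eta)H/\sigma+k\le(1+2\eta)H/\sigma$, so $\ell$ is a shape. If $\ell\le a$, then $\xi\le w:=(\sigma s/H)\,a$. So \eqref{eq:light} follows from \eqref{eq:chernoff}.

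\medskip\noindent\emph{Step 2: the instance.} A box in $\R^k$ has \emph{type} $S$ and shape $\ell$ if its $i$th side is a $b$-adic subinterval of $[0,1)$ of length $b^{-\ell_i}$ for $i\in S$, and is $(-\infty,0)$ for $i\notin S$. Let $Q_1,\dots,Q_M$ be all such boxes, over all nonempty types and all shapes. Then $M\le2^k2^{h+k}b^h$.

The tree begins with balanced splits on feature $F$ that separate the values $1,\dots,M$. In branch $j$, at most $2k$ further splits isolate $Q_j$, and we call the resulting leaf $j$. Therefore
\[
M\le2^D\le2M\cdot2^{2k}\le2^{4k+H+1}b^h .
\]
Let $\mathcal Z=\{(-1,\dots,-1,j):j\in[M]\}$.

We obtain $\mathcal Y$ by a Gilbert--Varshamov argument for the metric of \citet{rt}. Consider the grid of points in $[0,1)^k$ whose coordinates have $H$ digits in base $b$. Let $a_i(y,y')$ be the number of leading digits shared by $y_i$ and $y'_i$. If $|a(y,y')|\ge H$, then $a(y,y')$ dominates one of the at most $2^{H+k}$ integer vectors with sum $H$. For a fixed $y$, this happens for at most a fraction $2^{H+k}b^{-H}$ of the grid points $y'$. Greedy selection thus gives $n\ge2^{-H-k}b^H$ points such that
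\begin{equation}\label{eq:code}
|a(y,y')|<H\qquad\text{for any two distinct selected points.}
\end{equation}
Append the coordinate $y_F=0$ to obtain $\mathcal Y$. Now
\[
n\,2^{-\rho D}\ge b^{\delta H}\,2^{-H-k-\rho(4k+H+1)} .
\]
Because $H$ is a constant multiple of $k$, the right side is at least $C^F$ for a sufficiently large $b$ independent of $k$. With this $b$ we have $D=O(F)$ and $M\le n$.

For $y\in\mathcal Y$, let $J(y,S)$ be the set of $j$ such that $Q_j$ has type $S$ and its $i$th side contains $y_i$ for all $i\in S$. It contains exactly one box of each shape, so we may regard $\mu_S$ as a measure on $J(y,S)$.

\medskip\noindent\emph{Step 3: counting gates.} We count gates that can serve only one output, in the tradition of Nechiporuk's bound for Boolean sums \citep[see][]{mehlhorn}. Consider a directed acyclic graph in which some sources are labelled by an index in $[M]$. Every node that is not a source is called a gate and has at most two predecessors. Let $J(u)$ be the set of labels of the sources from which $u$ can be reached.

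Let $\mathcal S$ be a family of types. Suppose that each $J(y,S)$ with $y\in\mathcal Y$ and $S\in\mathcal S$ equals $J(u)$ for some node $u$. We claim that the number of gates is at least
\begin{equation}\label{eq:gates}
n\sum_{S\in\mathcal S}\bigl(\kappa\vartheta^{|S|}-1\bigr).
\end{equation}

Call a node $u$ \emph{heavy} for $(y,S)$ if $J(u)\subseteq J(y,S)$ and $\mu_S(J(u))>\vartheta^{-|S|}$. No source is heavy, by \eqref{eq:light} with $a$ equal to the shape of its box. Moreover, no node is heavy for two pairs. Indeed, a nonempty $J(u)$ determines the type $S$. For $y\ne y'$, every box in $J(y,S)\cap J(y',S)$ has shape at most $a(y,y')_S$. By \eqref{eq:code} and \eqref{eq:light}, this intersection has mass at most $\vartheta^{-|S|}$.

Start at a node $u$ with $J(u)=J(y,S)$. Explore backwards through heavy nodes, stopping at nodes that are not heavy. Suppose $t$ heavy nodes are found. They have at most $2t$ incoming edges, so at most $2t+1$ nodes are found in all, and at most $t+1$ of them are not heavy. The sets of these non-heavy nodes are contained in $J(y,S)$ and together cover it. Hence $(t+1)\vartheta^{-|S|}\ge\kappa$. Summing $t\ge\kappa\vartheta^{|S|}-1$ over all pairs proves \eqref{eq:gates}.

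\medskip\noindent\emph{Step 4: from programs to graphs.} Take a subtraction-free program with $G$ operations. Substitute nonnegative constants for some indeterminates, and delete all nodes that now compute the zero polynomial. For nonzero polynomials with nonnegative coefficients, a variable occurs in a sum or product exactly when it occurs in one of the arguments. So a variable occurs at a remaining node exactly when its input node has a path to that node. In both parts we substitute zero for the values of all leaves other than $1,\dots,M$.

For (i), set all background weights to one. Let $y\in\mathcal Y$ and $\emptyset\ne S\subseteq[k]$. The point equal to $y$ on $S$ and to $-1$ on $[k]\setminus S$ lies in $Q_j$ exactly when $j\in J(y,S)$. Thus
\[
\hat v_S(y_S)=\sum_{j\in J(y,S)}c_j .
\]
Applying \eqref{eq:gates} to all nonempty types gives
\[
G\ge n\bigl(\kappa(1+\vartheta)^k-\kappa-2^k\bigr).
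\]
Since $\vartheta>\theta>1$, this is at least $(1+\theta)^Fn$ for large $F$.

For (ii), set $c_1=\dots=c_M=1$. At the $j$th point of $\mathcal Z$,
\[
\hat v_{\{F\}}(j)=\sum_{y:\ j\in J(y,[k])}\omega_y .
\]
Attach a new sink labelled $j$ to each nonzero output, and reverse all edges. The resulting graph has at most $2G+M$ edges, and the node $\omega_y$ is reached from exactly the labels in $J(y,[k])$. A node with $t\ge1$ predecessors can be replaced by at most $t$ gates without changing reachability. So \eqref{eq:gates} with $\mathcal S=\{[k]\}$ gives $2G+M\ge n(\kappa\vartheta^k-1)$. As $M\le n$, we conclude that
\[
G\ge\tfrac12\,n\,(\kappa\vartheta^k-2)\ge\theta^Fn
\]
for large $F$.
\end{proof}

\end{document}
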